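# Sequential inertial linear ADMM for nonconvex multiblock problems without a Lipschitz coupling gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential inertial linearized ADMM of Xue, Yang, Ma and Dang is known to converge under the Kurdyka–Łojasiewicz (KŁ) property when the coupling term $g$ has a Lipschitz gradient. This paper weakens and then removes that hypothesis. Throughout, the last block satisfies the usual range condition, all terms are bounded below, and the objective is level-bounded on the feasible set. First, the unmodified method with large enough fixed parameters has finite length if $g$ is semiconcave, its gradient in the last block is Lipschitz, its full gradient is locally $\nu$-Hölder, and the KŁ exponent is below $2\nu/(1+\nu)$. Second, this bound is sharp for every $\nu\in[1/3,1)$: at equality, an explicit problem has a run whose cluster set is a circle. Third, for a safeguarded variant that rescales its parameters, the primal sequence has finite length and converges to a critical point under the KŁ property for every continuously differentiable $g$.

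**Keywords:** Inertial technique; Linear ADMM; Sequential gradient; Non-Lipschitz gradient; Global convergence; Kurdyka–Łojasiewicz property

## 1 Introduction

We study the multiblock problem

$$\min_{x_1,\dots,x_n,y}\ \sum_{i=1}^n f_i(x_i)+g(x_1,\dots,x_n,y)\quad\text{s.t.}\quad \sum_{i=1}^nA_ix_i+By=b,\tag{1.1}$$

where the $f_i$ are proper and lower semicontinuous (lsc) and $g$ is continuously differentiable. Put $x=(x_1,\dots,x_n)$, $u=(x,y)$, $f(x)=\sum_if_i(x_i)$ and $r(u)=\sum_iA_ix_i+By-b$. The augmented Lagrangian is

$$L_\beta(u,\lambda)=f(x)+g(u)-\langle\lambda,r(u)\rangle+\tfrac\beta2\|r(u)\|^2 .$$

Xue et al. [1] introduced two inertial methods for (1.1), SPLI-ADMM and SCLI-ADMM, in which each block linearizes $g$ at the most recent point. Their Theorem 3.2 gives finite length and convergence to a critical point under the KŁ property. It requires $\nabla g$ to be globally Lipschitz. Lipschitz continuity, at least on bounded sets, also underlies the standard analyses [2–7]. It fails for couplings as simple as $\pm\|Wx\|_p^p$ with $1<p<2$.

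Several relaxations are known. The adaptive Lagrangian methods in [8, 9] allow locally Lipschitz gradients. For the proximal gradient method, Kanzow and Mehlitz [10] allow a merely continuous gradient and prove stationarity of cluster points when the nonsmooth term is continuous on its domain. The whole-sequence result of Jia et al. [11] returns to local Lipschitz continuity. No Lipschitz constant is needed for smooth unconstrained line search methods [12], or for the concave part of a single-block difference-of-convex problem [13]. More recently, Lin et al. [14] proved stationarity of cluster points of fixed-penalty ADMM with two nonsmooth blocks under subtransversality, and Tao [15] proved whole-sequence convergence of variable-smoothing methods. To our knowledge, none of these results gives whole-sequence convergence of a sequential linearized scheme whose coupling gradient is not locally Lipschitz.

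Our contributions are the following. All are stated under Assumption A below.

(I) Theorem 3.1 concerns the unmodified algorithms. It replaces Lipschitz continuity of $\nabla g$ by semiconcavity of $g$, Lipschitz continuity of $\nabla_yg$ and local $\nu$-Hölder continuity of $\nabla g$. Convergence holds for KŁ exponents $\vartheta<2\nu/(1+\nu)$, whereas the usual relative-error estimate gives only $\vartheta<\nu$. The case $\nu=1$ recovers the theorem of [1].

(II) Theorem 4.1 shows that convergence can fail at $\vartheta=2\nu/(1+\nu)$ for each $\nu\in[1/3,1)$. The example is semi-algebraic when $\nu$ is rational.

(III) Theorem 3.2 concerns a safeguarded variant. Under the KŁ property, its primal iterates have finite length and converge to a critical point for every $C^1$ coupling. There is no restriction on the KŁ function, and the $f_i$ may be discontinuous.

Our potential function is of the type used in [1, 4, 6], and the KŁ summation follows [2, 3]. Testing the variation of the gradient is an idea from Tseng's line search [16]. The example was suggested by the nonconvergent horizontal gradient trajectories of Dinh, Kurdyka and Orro [17].

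Section 2 collects preliminaries. Section 3 states the algorithms and proves convergence, Section 4 gives the example, and Section 5 concludes.

## 2 Preliminaries

Let $F(u)=f(x)+g(u)$ if $r(u)=0$, and $F(u)=+\infty$ otherwise. We write $\nabla_i$ for $\nabla_{x_i}$, and $\hat\partial,\partial$ for the Fréchet and limiting subdifferentials [18]. Let $\rho$ be the smallest positive eigenvalue of $B^TB$, let $B^\dagger$ be the pseudoinverse, and let $P$ be the orthogonal projector onto $\operatorname{Im}B^T$. For $z\in\operatorname{Im}B$,

$$\|B^Tz\|\ge\sqrt\rho\,\|z\|,\qquad \|B^\dagger z\|\le\|z\|/\sqrt\rho .$$

The letter $C$ denotes positive constants that do not depend on the iteration or on the scale $\sigma$ introduced below.

**Definition 2.1.** A pair $(u^*,\lambda^*)$ is a *critical point* if

$$A_i^T\lambda^*-\nabla_ig(u^*)\in\partial f_i(x_i^*)\ \ (1\le i\le n),\qquad B^T\lambda^*=\nabla_yg(u^*),\qquad r(u^*)=0 .$$

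**Definition 2.2.** An lsc function $L$ has the *KŁ property* at $\omega^*$ if there are $\eta>0$, a neighborhood $U$ of $\omega^*$, and a continuous concave $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and $\varphi'$ positive and continuous on $(0,\eta)$, such that

$$\varphi'(L(\omega)-L(\omega^*))\operatorname{dist}(0,\partial L(\omega))\ge1\quad\text{whenever }\omega\in U,\ 0<L(\omega)-L(\omega^*)<\eta .$$

It has *exponent* $\vartheta\in[0,1)$ if $\varphi$ can be taken to be a multiple of $s^{1-\vartheta}$.

Every lsc semi-algebraic function has the KŁ property on its domain [19]. The next inequality is standard.

**Lemma 2.1.** *Let $H$ be convex, with $\nabla H$ $\nu$-Hölder on bounded sets. On each bounded set,*

$$\|\nabla H(z')-\nabla H(z)\|^{1+1/\nu}\le C\big(H(z')-H(z)-\langle\nabla H(z),z'-z\rangle\big).$$

*Proof.* The bracket, as a function of $z'$, is nonnegative everywhere. Let $\Gamma$ be its value and $v$ its gradient at the given $z'$, and assume $v\neq0$. Evaluating it at $z'-tv/\|v\|$ gives $0\le\Gamma-t\|v\|+Mt^{1+\nu}$ for $t\in[0,1]$. Here $M$ is uniform on the bounded set and may be taken larger than $\|v\|$. Choose $t=(\|v\|/2M)^{1/\nu}$. ∎

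## 3 Algorithms and their convergence

### 3.1 Two linear inertial algorithms

A *state* is a triple $w=(u,\lambda,d)$, where $d=(d_x,d_y)$, with $d_x=(d_1,\dots,d_n)$, stores the last increment of $u$. A *sweep with scale* $\sigma\ge1$ maps $w$ to $w^+$ as follows. Put $z^i=(x_1^+,\dots,x_i^+,x_{i+1},\dots,x_n,y)$, so that $z^0=u$. For $i=1,\dots,n$, choose

$$x_i^+\in\arg\min_\xi\Big\{f_i(\xi)+\langle\nabla_ig(z^{i-1})-A_i^T\lambda,\xi\rangle+\tfrac{\sigma\beta}2\|r(z^{i-1})+A_i(\xi-x_i)\|^2+\tfrac{\sigma\tau}2\|\xi-x_i+\theta_kd_i\|^2\Big\}.\tag{3.1}$$

Then choose

$$y^+\in\arg\min_\xi\Big\{G(\xi)-\langle\lambda,B\xi\rangle+\tfrac{\sigma\beta}2\|r(x^+,\xi)\|^2+\tfrac{\sigma\tau}2\|\xi-y\|^2\Big\},\tag{3.2}$$

where $G=g(x^+,\cdot)$ (partial linearization) or $G=\langle\nabla_yg(z^n),\cdot\rangle$ (complete linearization). Finally set

$$u^+=z^{n+1}=(x^+,y^+),\qquad\lambda^+=\lambda-\sigma\beta\,r(u^+),\qquad d^+=\Delta u=u^+-u .$$

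All results below hold for both choices of $G$. We write $\omega^k=(u^k,\lambda^k)$.

**Algorithm 1** (SPLI-ADMM and SCLI-ADMM [1]). From any state $w^0$, obtain $w^{k+1}$ from $w^k$ by a sweep with scale $1$.

The multiplier update has the sign used in the proofs of [1].

**Assumption A.**

(I) The $f_i$ are proper and lsc, $g$ is $C^1$, and all are bounded below.

(II) $B\ne0$, $b\in\operatorname{Im}B$, and $\operatorname{Im}A_i\subset\operatorname{Im}B$ for all $i$.

(III) $F$ has bounded sublevel sets.

(IV) The parameters $l,\tau,\beta>0$ and $|\theta_k|\le\theta<\frac12$ satisfy

$$\delta:=\frac16\min\Big\{\frac{\tau-l}2-\tau\theta-\kappa,\ \frac{\tau-l}2-3\kappa\Big\}>0,\qquad\text{where }\kappa:=\frac{3(\tau^2+l^2)}{\beta\rho}.$$

Here $l$ is only a parameter, unrelated to $g$. Condition (IV) holds whenever $\tau>l/(1-2\theta)$ and $\beta$ is large. For Algorithm 1 we also use the following assumption.

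**Assumption B.** The function $\frac l2\|\cdot\|^2-g$ is convex, $\nabla_yg$ is $l$-Lipschitz in $u$, and $\nabla g$ is $\nu$-Hölder on bounded sets for some $\nu\in(0,1]$.

To state the safeguarded method, define

$$\hat u=(x,\ y-B^\dagger r(u)),\qquad\Lambda(u)=(B^T)^\dagger\nabla_yg(u).$$

By A(II), $\hat u$ is feasible. The *rest state* at $u\in\operatorname{dom}F$ is $(u,\Lambda(u),0)$. The potential is

$$\Phi_\sigma(w)=L_{\sigma\beta}(u,\lambda)+\sigma\Big(\tfrac{\tau\theta}2\|d_x\|^2+2\kappa\|d_y\|^2+3\delta\|d\|^2\Big),$$

and it equals $F(u)$ at a rest state. With each sweep we associate

$$c=(\|\Delta u\|^2+\|d\|^2)^{1/2},\qquad\operatorname{osc}=\max_{0\le i\le n}\|\nabla g(z^i)-\nabla g(u^+)\| .$$

**Algorithm 2** (safeguarded variant).

1. Let $w^0$ be the rest state at some $u^0\in\operatorname{dom}F$, and let $j=0$.
2. From $w^k$, perform a sweep with scale $\sigma=\sigma_k=2^j$. Accept it, setting $w^{k+1}=w^+$, if
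$$\Phi_\sigma(w^+)\le\Phi_\sigma(w^k)-2\delta\sigma c^2,\tag{T1}$$
$$F(\hat u^+)\le\Phi_\sigma(w^+)+\delta\sigma c^2,\tag{T2}$$
$$\max\{\operatorname{osc},\ \|B^T(\lambda^+-\lambda^k)\|\}\le2\sigma(\tau+l)c.\tag{T3}$$
3. Otherwise *restart*. For $m=0,\dots,j$, perform a sweep with scale $2^m$ from the rest state at $\hat u^k$, and call the resulting feasible point $\hat u^+$ by the name $u^{(m)}$. Let $u^{k+1}$ minimize $F(u)+\|u-\hat u^k\|$ over $\{\hat u^k,u^{(0)},\dots,u^{(j)}\}$. Let $w^{k+1}$ be the rest state at $u^{k+1}$, and increase $j$ by one.

The extra sweeps in Step 3 are what allow discontinuous $f_i$.

### 3.2 A descent inequality

Let $z^\sharp=u^+$ for partial linearization and $z^\sharp=z^n$ for complete linearization. The optimality conditions of a sweep are

$$B^T\lambda^+=\nabla_yg(z^\sharp)+\sigma\tau\Delta y,\tag{3.3}$$

$$A_i^T\lambda^+-\nabla_ig(z^{i-1})+\sigma\beta A_i^T(r(u^+)-r(z^i))-\sigma\tau(\Delta x_i+\theta_kd_i)\in\hat\partial f_i(x_i^+).\tag{3.4}$$

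They imply

$$\operatorname{dist}(0,\partial L_\beta(u^+,\lambda^+))\le C(\sigma c+\operatorname{osc}+\|r(u^+)\|).\tag{3.5}$$

Comparing $x_i^+$ with $x_i$ in (3.1) gives

$$\begin{aligned}f_i(x_i^+)&+\langle\nabla_ig(z^{i-1})-A_i^T\lambda+\sigma\tau\theta_kd_i,\Delta x_i\rangle+\tfrac{\sigma\beta}2\|r(z^i)\|^2+\tfrac{\sigma\tau}2\|\Delta x_i\|^2\\&\le f_i(x_i)+\tfrac{\sigma\beta}2\|r(z^{i-1})\|^2 .\end{aligned}\tag{3.6}$$

Call a state *$\sigma$-consistent* if it is a rest state or the output of a sweep with scale $\sigma$.

**Lemma 3.1.** *Let Assumption A hold, and consider a sweep with scale $\sigma$ from a $\sigma$-consistent state. Let $K$ be the convex hull of $(x,y-d_y),z^0,\dots,z^{n+1},\hat u^+$. Suppose $\varepsilon\ge0$ is such that, for all $z,z'\in K$,*

$$\|\nabla_yg(z')-\nabla_yg(z)\|\le\sigma l\|z'-z\|+\varepsilon,$$

$$\Gamma(z,z'):=g(z)+\langle\nabla g(z),z'-z\rangle+\tfrac{\sigma l}2\|z'-z\|^2+\varepsilon\|z'-z\|-g(z')\ge0 .$$

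*Then, with $R=C\varepsilon(c+\varepsilon/\sigma)$ and $C$ depending only on the parameters, $n$ and $\rho$,*

$$\|B^T(\lambda^+-\lambda)\|\le\sqrt2\,\sigma(\tau+l)c+2\varepsilon,\tag{3.7}$$

$$\Phi_\sigma(w^+)\le\Phi_\sigma(w)-3\delta\sigma c^2-\sum_{i=1}^n\Gamma(z^{i-1},z^i)+R,\tag{3.8}$$

$$F(\hat u^+)\le\Phi_\sigma(w^+)+R.\tag{3.9}$$

*Proof.* Put $v=B^T\lambda-P\nabla_yg(u)$, and define $v^+$ likewise. At a rest state $v=0$. Otherwise (3.3) applies to the preceding sweep. In both cases

$$\|v\|\le\sigma(\tau+l)\|d_y\|+\varepsilon,\qquad\|v^+\|\le\sigma(\tau+l)\|\Delta y\|+\varepsilon .$$

By (3.3), $B^T(\lambda^+-\lambda)=P[\nabla_yg(z^\sharp)-\nabla_yg(u)+\sigma\tau\Delta y]-v$. Hence

$$\|B^T(\lambda^+-\lambda)\|\le\sigma\big(l\|\Delta u\|+\tau\|\Delta y\|+(\tau+l)\|d_y\|\big)+2\varepsilon,$$

which gives (3.7). Since $\lambda^+-\lambda\in\operatorname{Im}B$, the multiplier step raises $L_{\sigma\beta}$ by

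$$\frac{\|\lambda^+-\lambda\|^2}{\sigma\beta}\le\frac{\|B^T(\lambda^+-\lambda)\|^2}{\sigma\beta\rho}\le\sigma\kappa\big(\|\Delta u\|^2+2\|d_y\|^2\big)+R .$$

Sum (3.6) over $i$ and add the comparison of $y^+$ with $y$ in (3.2). This gives

$$\begin{aligned}L_{\sigma\beta}(u^+,\lambda)-L_{\sigma\beta}(u,\lambda)\le{}&-\tfrac{\sigma(\tau-l)}2\|\Delta u\|^2+\tfrac{\sigma\tau\theta}2(\|\Delta x\|^2+\|d_x\|^2)\\&-\sum_{i=1}^n\Gamma(z^{i-1},z^i)+C\varepsilon c .\end{aligned}$$

Adding the last two estimates and using the definitions of $\Phi_\sigma$ and $\delta$ proves (3.8).

Finally, let $h=B^\dagger r(u^+)$. Then $Bh=r(u^+)$, $Ph=h$ and $\|r(u^+)\|^2\ge\rho\|h\|^2$. Assumption A(IV) implies $\beta\rho\ge2l$. Using $\Gamma(u^+,\hat u^+)\ge0$, we obtain

$$\begin{aligned}F(\hat u^+)-L_{\sigma\beta}(u^+,\lambda^+)&\le\langle v^+,h\rangle+\varepsilon\|h\|-\tfrac{\sigma\beta\rho}4\|h\|^2\\&\le\frac{\sigma(\tau+l)^2}{\beta\rho}\|\Delta y\|^2+2\varepsilon\|h\| .\end{aligned}$$

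The first term is at most $2\sigma\kappa\|\Delta y\|^2$, and (3.7) gives $\|h\|\le C(c+\varepsilon/\sigma)$. This proves (3.9). ∎

**Lemma 3.2.** *Under Assumption A there is $\varepsilon_0>0$ such that every sweep rejected in Step 2 of Algorithm 2 satisfies*

$$\varepsilon_0\sigma c<\varepsilon(K):=\max_{z,z'\in K}\big(\|\nabla g(z')-\nabla g(z)\|-\sigma l\|z'-z\|\big).$$

*Proof.* Integration along segments shows that Lemma 3.1 applies with $\varepsilon=\varepsilon(K)$. Also $\operatorname{osc}\le\sigma lc+\varepsilon(K)$. If $\varepsilon(K)\le\varepsilon_0\sigma c$ with $\varepsilon_0$ small, then $R\le\delta\sigma c^2$, and (3.7)–(3.9) imply (T1)–(T3). ∎

### 3.3 Cluster points

**Lemma 3.3.** *Let Assumption A hold, and suppose that from some index on the states are generated by sweeps with a fixed scale. Suppose that $\omega^k$ and $f(x^k)$ are bounded, $c\to0$ and $r(u^k)\to0$. If $\omega^k\to\omega^*$ along a subsequence, then $\omega^*$ is critical and $L_\beta(\omega^k)\to L_\beta(\omega^*)$ along it.*

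*Proof.* We have $\omega^k-\omega^{k-1}\to0$. Comparing $x_i^k$ with $x_i^*$ in (3.1) gives $\limsup f_i(x_i^k)\le f_i(x_i^*)$ along the subsequence. By lower semicontinuity, $f_i(x_i^k)\to f_i(x_i^*)<\infty$. Now pass to the limit in (3.3) and (3.4). ∎

For Algorithm 2, call $w^k$ *fresh* if $k=0$ or if $w^k$ comes from a restart. Put $a_k=0$ for a fresh state. Otherwise let $a_k$ be the value of $c$ in the accepted sweep that produced $w^k$. Set

$$\Psi_k=\Phi_{\sigma_k}(w^k)+\delta\sigma_ka_k^2 .$$

**Lemma 3.4.** *Under Assumption A, Algorithm 2 has the following properties.*

(I) *The sequence $u^k$ is bounded, $\Psi_k$ decreases to a finite limit $\Psi^*$, $\sigma_ka_k^2\to0$, and*

$$\|d^k\|+\|r(u^k)\|\le Ca_k,\qquad\|\lambda^k-\Lambda(u^k)\|\le C\sigma_ka_k.\tag{3.10}$$

(II) *There are finitely many restarts if $\nabla g$ is locally Lipschitz, and none if it is $l$-Lipschitz.*

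(III) *Some cluster point $u^*$ of $u^k$ is such that $(u^*,\Lambda(u^*))$ is critical and $F(u^*)=\Psi^*$.*

*Proof.* (I) By (T2), $F(\hat u^k)\le\Psi_k$ for every $k$. By (T1) and the restart rule,

$$\begin{aligned}\Psi_{k+1}+\delta\sigma_ka_{k+1}^2&\le\Psi_k&&\text{for an accepted sweep},\\ \Psi_{k+1}+\|u^{k+1}-\hat u^k\|\le F(\hat u^k)&\le\Psi_k&&\text{for a restart}.\end{aligned}\tag{3.11}$$

Since $F$ is bounded below, $\Psi_k$ converges and $\sigma_ka_k^2\to0$. All multipliers lie in $\operatorname{Im}B$, so (T3) and (3.3) give (3.10). By A(III), $\hat u^k$ is bounded. Hence so are $u^k$ and each $f_i(x_i^k)$.

(II) Consider any sweep performed by the algorithm, including those in Step 3, and let $\sigma$ be its scale. By (I), its input satisfies $\|d\|+\|r(u)\|\le C\sigma^{-1/2}$ and $\|\lambda\|\le C\sigma^{1/2}$. Apply (3.6) successively for $i=1,\dots,n$. At each stage $z^{i-1}$ is bounded and $\|r(z^{i-1})\|\le C\sigma^{-1/2}$, so

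$$\sigma\|\Delta x_i\|^2\le C+C\sigma^{1/2}\|\Delta x_i\| .$$

The same estimate for $\Delta y$ follows from (3.2), using that $g$ is bounded below. Therefore

$$\|\Delta u\|+\operatorname{diam}K\le C\sigma^{-1/2}.\tag{3.12}$$

In particular, all the sets $K$ lie in one ball. If $\nabla g$ is Lipschitz on that ball, then $\varepsilon(K)=0$ as soon as $\sigma l$ reaches the Lipschitz constant. Lemma 3.2 now gives (II).

(III) If there are finitely many restarts, apply Lemma 3.3 and (3.10). Otherwise $\sigma_k\to\infty$. Take a subsequence of restart indices along which $u^k\to u^*$; all limits below are along it. Then $\hat u^k\to u^*$, and (3.11) gives $F(\hat u^k)\to\Psi^*$. Thus $F(u^*)\le\Psi^*$.

For the reverse inequality, fix $m$. In the sweep defining $u^{(m)}$, compare $x_i^+$ with $x_i^*$ in (3.1) and sum over $i$. The input is feasible and $x^k\to x^*$, so the penalty terms telescope up to $o(1)$. The multiplier is bounded. With (3.12), this gives

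$$f(x^{(m)})\le f(x^*)+C2^{-m/2}+o(1),$$

where $C$ does not depend on $m$. Since $g$ is Lipschitz on bounded sets,

$$\Psi_{k+1}\le F(u^{(m)})+\|u^{(m)}-\hat u^k\|\le F(u^*)+C2^{-m/2}+o(1).$$

Letting $k\to\infty$ and then $m\to\infty$ gives $F(u^*)=\Psi^*$. Consequently $f(x^k)\to f(x^*)$.

Now consider the rejected sweep from $w^k$. By (3.12) and uniform continuity of $\nabla g$ on bounded sets, $\varepsilon(K)\to0$. Lemma 3.2 yields $\sigma_kc\to0$. Expanding the squares in (3.6) gives

$$f(x^+)\le f(x^k)+C\sigma_k^{1/2}c=f(x^*)+o(1).$$

By lower semicontinuity, $f_i(x_i^+)\to f_i(x_i^*)$ for each $i$. Equation (3.3) shows that $\lambda^+\to\Lambda(u^*)$ and $B^T\Lambda(u^*)=\nabla_yg(u^*)$. Passing to the limit in (3.4) completes the proof. ∎

### 3.4 Global convergence under the Kurdyka–Łojasiewicz property

**Theorem 3.1 (Fixed parameters).** *Let Assumptions A and B hold, and put $\gamma=(1+\nu)/(2\nu)$. Then the sequence $\omega^k$ of Algorithm 1 is bounded. Suppose that $L_\beta$ has the KŁ property at a cluster point $\omega^*$, with*

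$$\int_0^{\eta/2}\varphi'(s)^\gamma\,ds<\infty.\tag{3.13}$$

*Then:*

(I) $\sum_k\|\omega^{k+1}-\omega^k\|<\infty$.

(II) *$\omega^k$ converges to $\omega^*$, which is a critical point.*

*Condition (3.13) is automatic for $\nu=1$. For any $\nu$, it holds if $L_\beta$ has an exponent $\vartheta<2\nu/(1+\nu)$ at $\omega^*$.*

*Proof.* For $k\ge1$, Lemma 3.1 applies to the sweep from $w^k$ with $\sigma=1$ and $\varepsilon=0$. Let $c_k$ be its value of $c$, and put $D_k=\Phi_1(w^k)-\Phi_1(w^{k+1})$. By (3.8) and (3.9), $\Phi_1(w^k)$ decreases to a finite limit $\Phi^*$ and $F(\hat u^k)$ is bounded for $k\geq2$. By (3.7) and (3.8),

$$c_k+\|r(u^{k+1})\|+\|\omega^{k+1}-\omega^k\|\le C\sqrt{D_k}\to0.\tag{3.14}$$

Thus $u^k$ is bounded by A(III). So is $\lambda^k$, by (3.3) and $\lambda^k-\lambda^0\in\operatorname{Im}B$. Lemma 3.3 shows that $\omega^*$ is critical and $L_\beta(\omega^*)=\Phi^*$.

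The main step is to use the terms $\Gamma$ in (3.8). They are the Bregman gaps of the convex function $H=\frac l2\|\cdot\|^2-g$. For $i\le n$ we have $\Gamma(z^{i-1},z^i)\le D_k$. Since $\nabla_yg$ is $l$-Lipschitz, we also have $\Gamma(z^n,z^{n+1})\le l\|\Delta y\|^2\le CD_k$. Lemma 2.1, (3.5) and (3.14) therefore give

$$\operatorname{dist}(0,\partial L_\beta(\omega^{k+1}))\le CD_k^{\nu/(1+\nu)}=CD_k^{1/(2\gamma)} .$$

Put $e_k=\Phi_1(w^k)-\Phi^*$, and suppose that $\omega^{k+1}\in U$ and $0<e_{k+1}<\eta$. Note that

$$0\le\Phi_1(w^{k+1})-L_\beta(\omega^{k+1})\le CD_k .$$

If $L_\beta(\omega^{k+1})-\Phi^*\ge e_{k+1}/2$, the KŁ inequality gives $\varphi'(e_{k+1}/2)^\gamma\sqrt{D_k}\ge1/C$. Otherwise $e_{k+1}\le CD_k$. In both cases $\psi'(e_{k+1})\sqrt{D_k}\ge1$, where

$$\psi(s)=C\Big(\sqrt s+\int_0^s\varphi'(t/2)^\gamma\,dt\Big).$$

This function is concave, and it is finite by (3.13). Hence $D_{k+1}\le(\psi(e_{k+1})-\psi(e_{k+2}))\sqrt{D_k}$, and so

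$$\sqrt{D_{k+1}}\le\tfrac12\sqrt{D_k}+\tfrac12\big(\psi(e_{k+1})-\psi(e_{k+2})\big).$$

This inequality is trivial if $e_{k+1}=0$.

Sum it from an index $N$ and use (3.14). As long as the iterates stay in $U$, the path from $\omega^{N+1}$, including its next step, has length at most $C(\sqrt{D_N}+\psi(e_{N+1}))$. We can choose $N$ so that both this bound and $\|\omega^{N+1}-\omega^*\|$ are arbitrarily small. Then the iterates never leave $U$, which proves (I) and (II). ∎

**Remark 1.** If $\nabla g$ is $l$-Lipschitz, Assumption B holds with $\nu=1$. With $\theta=\sup_k\theta_k$, the parameter conditions of [1] give $(\tau-l)/2\ge1+\tau\theta$ and $\kappa<\min\{1,\tau\theta/2\}$, which imply A(IV). The KŁ hypothesis of [1] implies ours, by setting its auxiliary variable equal to $u$.

The boundedness hypothesis in [1] asks for a bounded sublevel set of $L_\beta$. This cannot hold, because $L_\beta(u,t\,r(u))\to-\infty$ as $t\to\infty$ whenever $x\in\operatorname{dom}f$ and $r(u)\ne0$. We use A(III) instead. In Theorem 3.1 it may be replaced by boundedness of the iterates.

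**Theorem 3.2 (Arbitrary $C^1$ coupling).** *Let Assumption A hold, and let $L_\beta$ have the KŁ property at each critical point. Then Algorithm 2 satisfies:*

(I) $\sum_k\|u^{k+1}-u^k\|<\infty$.

(II) *$u^k$ converges to a point $u^*$ such that $(u^*,\Lambda(u^*))$ is critical.*

(III) *If $\nabla g$ is locally Lipschitz, then $\lambda^k$ also has finite length and converges to $\Lambda(u^*)$.*

*The KŁ hypothesis holds whenever $g$ and the $f_i$ are semi-algebraic.*

*Proof.* Take $u^*$ from Lemma 3.4(III). Let $U,\eta,\varphi$ be the KŁ data at $\omega^*=(u^*,\Lambda(u^*))$, where $L_\beta(\omega^*)=\Psi^*$. Put $e_k=\Psi_k-\Psi^*$. If $w^k$ is not fresh, then (T3), (3.5) and (3.10) give

$$\operatorname{dist}(0,\partial L_\beta(\omega^k))\le C\sigma_ka_k,\qquad0\le\Psi_k-L_\beta(\omega^k)\le C(\sigma_ka_k)^2.\tag{3.15}$$

By (3.10) and continuity of $\Lambda$, there are $\varepsilon_1>0$ and a neighborhood $V$ of $u^*$ such that $u^k\in V$ and $\sigma_ka_k<\varepsilon_1$ imply $\omega^k\in U$.

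Let $\psi(s)=C(\sqrt s+\varphi(s/2))$ with $C$ large. We claim that

$$\psi'(e_k)\,\sigma_ka_k\ge1$$

whenever $w^k$ is not fresh, $u^k\in V$ and $0<e_k<\min\{1,\eta\}$. If $\sigma_ka_k\ge\varepsilon_1$, the square-root term suffices. It also suffices, by (3.15), if $L_\beta(\omega^k)-\Psi^*<e_k/2$. In the remaining case the claim follows from (3.15) and the KŁ inequality.

If the next sweep is accepted, the claim and (3.11) give

$$\delta\sigma_ka_{k+1}^2\le e_k-e_{k+1}\le\big(\psi(e_k)-\psi(e_{k+1})\big)\sigma_ka_k .$$

The possibly unbounded factor $\sigma_k$ cancels, and therefore

$$a_{k+1}\le\tfrac12a_k+\tfrac1{2\delta}\big(\psi(e_k)-\psi(e_{k+1})\big).$$

This also holds if $e_k=0$ or if the sweep is rejected, since then $a_{k+1}=0$.

If $w^k$ is fresh, (3.11) gives $a_{k+1}\le(e_k/(\delta\sigma_k))^{1/2}$ instead. Each scale $2^j$ has at most one fresh state. So these terms, from an index $N$ on, sum to at most $C\sqrt{e_N}$.

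In all cases, (3.10) and (3.11) give

$$\|u^{k+1}-u^k\|\le a_{k+1}+Ca_k+e_k-e_{k+1}.$$

Thus, for large $N$ and as long as the iterates stay in $V$, the path from $u^N$, including its next step, has length at most $C(a_N+\psi(e_N)+\sqrt{e_N})$. Choose $N$ so that this bound and $\|u^N-u^*\|$ are small. Then the iterates never leave $V$, which proves (I) and (II).

In case (III), $\sigma_k$ is eventually constant by Lemma 3.4(II). Then (T3) gives $\|\lambda^{k+1}-\lambda^k\|\le Ca_{k+1}$, which is summable, and (3.10) identifies the limit. ∎

## 4 A nonconvergent example

We now show that the exponent bound in Theorem 3.1 cannot be relaxed. The simplest instance, with $\nu=1/3$ and $\vartheta=1/2$, has blocks $x_i=(\xi_i,t_i)\in\mathbb R^2$ and, near the origin,

$$g=t_1t_2-\tfrac34\,\big|t_1-(1+\xi_1\xi_2)t_2\big|^{4/3}.$$

**Theorem 4.1.** *Let $\nu\in[1/3,1)$. There is an instance of (1.1) with $n=2$, semi-algebraic if $\nu$ is rational, that satisfies Assumption A(I)–(III) and Assumption B for some $l$, and has the following property. For all $\tau,\beta>0$ and every constant $\theta_k\equiv\theta\in[0,1/2)$, some run of Algorithm 1 from a rest state has a circle as its cluster set. At every point of this circle, $L_\beta$ has KŁ exponent $2\nu/(1+\nu)$.*

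*Proof.* **Step 1: the problem.** Put $p=(1+\nu)/(1-\nu)\ge2$. Then

$$\frac{p-1}\nu=p+1,\qquad\vartheta:=1-\frac1p=\frac{2\nu}{1+\nu}.$$

Let $\chi$ be a $C^2$ piecewise polynomial equal to $0$ on $(-\infty,1/5]$ and to $1$ on $[2/5,\infty)$. Set $Q(0)=0$ and

$$Q(t_1,t_2)=\tfrac2p|t_1t_2|^{p/2}\,\chi\Big(\frac{t_1t_2}{t_1^2+t_2^2}\Big).$$

This function is homogeneous of degree $p$ and $C^2$ off the origin, so $\nabla Q$ is locally Lipschitz. It equals $\frac2p(t_1t_2)^{p/2}$ when $1/2\le t_1/t_2\le2$. Define

$$h=1+\xi_1\xi_2,\quad s=t_1-ht_2,\quad\mu=\operatorname{sign}(s)|s|^\nu,\quad g_0=Q-\frac{|s|^{1+\nu}}{1+\nu}.$$

Its partial derivatives are

$$\partial_{t_1}g_0=\partial_{t_1}Q-\mu,\quad\partial_{t_2}g_0=\partial_{t_2}Q+h\mu,\quad\partial_{\xi_1}g_0=\mu t_2\xi_2,\quad\partial_{\xi_2}g_0=\mu t_2\xi_1.\tag{4.1}$$

Obtain $g$ by composing $g_0$, in each coordinate, with a $C^2$ piecewise polynomial that is the identity on $[-1,1]$ and locally constant outside $[-2,2]$. Then $g$ is bounded and $\nabla g$ is $\nu$-Hölder. Moreover, $\frac l2\|\cdot\|^2-g$ is convex for some $l$. This is because $|s|^{1+\nu}$ is convex in $s$, and the modified $s$ and $Q$ are bounded and have Lipschitz gradients.

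Let $f_i$ be the indicator of $[-1,1]^2$, and take $A_i=0$, $B=1$, $b=0$. Starting from $y=\lambda=0$, these two variables remain zero. All points considered below lie in the interior of the cube. There a sweep consists of two half-steps

$$\Delta x_i=-\theta d_i-\nabla_ig_0/\tau,\qquad i=1,2.$$

Fix $r_0\in(0,1/4)$ so small that $36r_0^2/\tau\le0.1$ and that $|\xi_1|,|\xi_2|\le2r_0$ implies $h,h^{p/2-1}\in[0.9,1.1]$.

**Step 2: the KŁ exponent.** Suppose that $|\xi_i|\le2r_0$ and that $M=\max_i|t_i|$ is small. If $|s|\le M/4$ and $M>0$, then $1/2\le t_1/t_2\le2$, and

$$|h\,\partial_{t_1}g+\partial_{t_2}g|=(t_1t_2)^{p/2-1}|t_1+ht_2|\ge M^{p-1}/C .$$

If $|s|>M/4$, then $|\mu|\ge(M/4)^\nu$ dominates $\|\nabla Q\|\le CM^{p-1}$. In either case (4.1) gives $M^{p-1}+|\mu|\le C\|\nabla g\|$. Hence

$$|g|\le C\big(M^p+|\mu|^{1+1/\nu}\big)\le C\|\nabla g\|^{1/\vartheta}.$$

The remaining part $-\lambda y+\beta y^2/2$ of $L_\beta$ is a nondegenerate quadratic form, and $\vartheta\ge1/2$. So $L_\beta$ has exponent $\vartheta$ wherever $t_1=t_2=y=\lambda=0$ and $|\xi_i|<2r_0$.

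**Step 3: one half-step.** We assign to each point a window for $\mu$. It is $[0,2|t_2|^{p-1}]$ if block 1 is updated next, and $[-2|t_2|^{p-1},0]$ if block 2 is. A point is *above*, *below* or *inside* according to the position of $\mu$. Since $1/\nu\le3$, inside points satisfy $|s|\le8|t_2|^{p+1}$.

Write $T=t_2$, and consider an inside point that satisfies, for $i=1,2$,

$$0<T\le T_0,\qquad|\xi_i|\le2r_0,\qquad|d_{\xi_i}|\le10r_0T^p/\tau,\qquad|d_{t_i}|\le30T^{p+1}.\tag{4.2}$$

The number $T_0$ will be small, and the constants in $O(\cdot)$ do not depend on it. Put $\bar\mu=h^{p/2-1}T^{p-1}$. Since $t_1=hT+O(T^{p+1})$ and $p\ge2$, (4.1) gives $|\Delta\xi_i|\le9r_0T^p/\tau$ and

$$\begin{aligned}\text{block 1:}\quad&\Delta t_1=\tfrac1\tau(\mu-\bar\mu)+O(T^{p+1}),&&s^+-s=\Delta t_1-T\xi_2\Delta\xi_1,\\ \text{block 2:}\quad&\Delta t_2=-\tfrac h\tau(\mu+\bar\mu)+O(T^{p+1}),&&s^+-s=-h\Delta t_2-t_2^+\xi_1\Delta\xi_2 .\end{aligned}\tag{4.3}$$

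The identities on the right are exact, and $t_2^+=O(T)$. Up to $O(T^{p+1})$, therefore, $s^+$ equals $(\mu-\bar\mu)/\tau$ for block 1 and $h^2(\mu+\bar\mu)/\tau$ for block 2. For small $T_0$ this has two consequences.

(a) A point on the upper edge of its window is followed by a point above. A point on the lower edge is followed by a point below.

(b) If the next point is inside, then $\Delta t_i=O(T^{p+1})$. Moreover $\mu=\bar\mu+O(T^{p+1})$ for block 1, and $\mu=-\bar\mu+O(T^{p+1})$ for block 2.

In case (b), $t_2^+=T(1+O(T^p))$ and $|s|\ge0.8^3\,T^{p+1}\ge T^{p+1}/2$. The two windows lie on opposite sides of zero, so $T^{p+1}/2\le|s^+-s|\le17T^{p+1}$. The terms containing $\Delta\xi_i$ in (4.3) are at most $0.1\,T^{p+1}$ in size. The exact identities now give

$$|\Delta t_1|\le20T^{p+1}\ \ \text{(block 1)},\qquad\tfrac13T^{p+1}\le-\Delta t_2\le20T^{p+1}\ \ \text{(block 2)}.\tag{4.4}$$

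Thus the bounds on $T$ and on the increments in (4.2) persist.

**Step 4: rotation.** Start from $\xi=(r_0,0)$, $t_2=T_0$, $d=0$, with $\mu$ in its window. Let $T_k=t_2^k$, and use the complex variables

$$\zeta^k=\xi_1^k+\mathrm i\,\xi_2^k,\qquad Z^k=\zeta^k+\theta\zeta^{k-1},\qquad\zeta^{-1}=\zeta^0 .$$

Consider a sweep whose three points are inside, and assume (4.2) before each half-step. Between the half-steps, $\xi_1$ and $h$ change by $O(T_k^p)$. By (4.1) and (b),

$$Z^{k+1}-Z^k=\mathrm i\,\frac{T_k\bar\mu}\tau\,\zeta^k+O(T_k^{p+2}).$$

Since $(1+\theta)\zeta^k=Z^k+O(T_k^p)$, it follows that

$$Z^{k+1}=e^{\mathrm i\alpha_k}Z^k+O(T_k^{p+2}),\qquad\alpha_k=\frac{h^{p/2-1}T_k^p}{\tau(1+\theta)}.\tag{4.5}$$

By (4.4), $\sum_kT_k^{p+2}\le3T_0^2$ over such sweeps. Hence $|\zeta^k|=r_0+O(T_0^2)$, and the same holds at the intermediate points. For small $T_0$, induction shows that (4.2) holds as long as the run stays inside.

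**Step 5: a run that stays inside.** We use a shooting argument of Ważewski type. Let the initial $t_1$ range over the compact interval corresponding to the first window. Every later point depends continuously on it.

The set of initial values whose first exit is above is relatively open. Indeed, by (a), all points before the exit are strictly inside, except that the last may lie on the upper edge. So nearby runs also exit above first. Likewise, the set of values whose first exit is below is relatively open.

These two sets are disjoint, and by (a) each contains an endpoint of the interval. Since the interval is connected, some run never exits.

For this run, (4.4) gives $T_k\to0$ and $T_{k+1}\ge T_k(1-20T_k^p)$. Therefore $\sum_kT_k^p=\infty$. The angles $\Theta_k=\sum_{j<k}\alpha_j$ thus tend to infinity, with increments tending to zero. By (4.5), $e^{-\mathrm i\Theta_k}\zeta^k$ converges to a number of modulus $r_0+O(T_0^2)\in(0,2r_0)$. Also $t_1^k,t_2^k\to0$. The cluster set is therefore a full circle, and Step 2 applies at each of its points. ∎

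**Remark 2.** When the parameters satisfy A(IV), Lemma 3.1 shows that this run passes (T1), (T2) and the multiplier test in (T3) at every step. So Theorem 3.2 would be false without the test on $\operatorname{osc}$. With $\theta=0$, the run is ordinary cyclic block gradient descent.

## 5 Conclusion

Under Assumptions A and B, the unmodified sequential inertial ADMM converges for KŁ exponents below $2\nu/(1+\nu)$, and this bound is sharp for $\nu\in[1/3,1)$. In particular, within this class, exponent $1/2$ guarantees convergence exactly when $\nu>1/3$. Under Assumption A and the KŁ property, the safeguarded variant has primal finite length for every $C^1$ coupling, at the price of extra function and gradient evaluations.

Two points remain open. We have not proved sharpness of the bound for $\nu<1/3$. We have also not proved convergence of the whole multiplier sequence of Algorithm 2 when it restarts infinitely often.
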